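# How much history dependence do imprecise parameters need? A tight bound for finite exact solutions of a two-state POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Itoh and Nakamura showed that imprecision in the parameters of a partially observable Markov decision process (POMDP) can be used to make the problem exactly solvable by a finite controller. Their algorithm selects different parameter values after different histories. We study how far this history dependence can be reduced, measuring it by the number of states of the automaton that makes the selection.

First, we consider a tracking problem with two states, two actions and two observations. The sensor accuracy has log-odds in $[\sigma,2\sigma]$, where $0<\sigma\le1$, and the state switches with probability in $[\eta/2,\eta]$. For any discount factor in $(0,1)$, a uniform prior and sufficiently large $\sigma/\eta$, the least number of selector states that permits a finite quasi-optimal controller is of order $\sigma^{-1}\log(\sigma/\eta)$. Their algorithm, with a suitable default model, attains this order. Below a constant multiple of it, no finite controller of any size is quasi-optimal. The proof uses Breuillard's uniform Tits alternative.

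Second, we deduce that there is an open set of ordinary two-state POMDPs in which no member has an optimal finite controller or a piecewise linear optimal value function. Last, we construct such an open set for every larger number of states, with three actions and sufficiently many observations.

*Keywords:* POMDP; Imprecise probability; Second-order beliefs; Finite-state controller; Tits alternative

## 1. Introduction

An exact solution of a POMDP is most useful when it can be stored as a finite controller [7,9,13]. Consider a variant of the tiger problem [9] in which the tiger occasionally moves from one side to the other. At every step the agent names a side, earns a reward if it is right, and hears a noisy indication of the tiger's position. The designer knows only that the indication is correct with probability between 0.84 and 0.86, and that the probability of a move lies in a small interval of positive numbers.

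The designer has no reason to prefer one value in these intervals to another, and may therefore choose values that make planning easy. Itoh and Nakamura [8] developed this idea in their framework of POMDPs with imprecise parameters (POMDPIPs). Their algorithm chooses the values so that previously computed beliefs recur. When it terminates, it leaves a finite Markov decision process, whose solution they call a *quasi-optimal* policy.

This construction uses different parameter values after different histories. That is natural when the parameters fluctuate. When the imprecision comes from a confidence interval or from disagreement among experts, however, one would rather choose a single model and keep it. Counting beliefs does not rule this out, because a finite controller can be optimal even when infinitely many beliefs are reachable. Nor would it be enough to show that almost every model requires infinite memory. The designer needs only one exceptional model, and exceptional models might be dense.

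In this paper we show that a single model can be insufficient, and we determine how much history dependence is needed in a family of moving-tiger problems. We call a finite automaton that reads the history and outputs the parameter choices a *selector*. A fixed model is a selector with one state. The algorithm of [8] produces a selector with one state for each stored belief.

Let the log-odds of the sensor accuracy lie in $[\sigma,2\sigma]$ with $0<\sigma\le 1$, let the probability of a move lie in $[\eta/2,\eta]$, and put $L=\log(\sigma/\eta)$. We obtain three results.

- For $L\ge4$ and a uniform prior, a selector with at most $4L/\sigma$ states yields a finite quasi-optimal controller. With a suitable default model, the algorithm of [8] uses at most $7L/\sigma$ states (Theorem 1).
- If $L$ is large enough in terms of the discount factor, no selector with at most $cL/\sigma$ states yields a finite quasi-optimal controller, however large the controller may be. Here $c>0$ is an absolute constant (Theorem 2).
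- For every number of states $n\ge2$ and every discount factor in $(0,1)$, with suitable finite sets of actions and observations, there is a non-empty open set of POMDPs none of which has an optimal finite controller (Corollary 1 and Theorem 3).

The second result is the main one. Its proof counts the beliefs at which the optimal plan changes. A finite controller would make this set finite in a certain range, and the number of its points in an interval would then grow at most linearly with the length of the interval. On the other hand, the set is preserved by two inverse Bayes updates that generate a group containing a free subgroup. This forces exponential growth. The selector may choose parameters with arbitrary algebraic coincidences, so we need a growth rate that holds for all parameters at once. Breuillard's uniform Tits alternative [4,5] supplies it.

The closest earlier work on ordinary POMDPs is Sondik's [13]. He introduced finitely transient policies, whose value functions are piecewise linear. Individual POMDPs without an optimal finite controller have long been known (see [9,13]), and exact infinite-horizon planning is undecidable [11]. These results concern precisely specified models, and do not exclude a repair by an arbitrarily small perturbation. We know of no published open set of the kind constructed here, and of no earlier lower bound on the size of a selector. Approximation by finite controllers [7,14] and the loss caused by a memory budget [10] are separate questions.

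For imprecise models, Ni and Liu [12] study value iteration, and Cubuktepe et al. [6] compute robust finite controllers. Bovy et al. [3] show that fixed and changing parameter choices can give different max-min values. Our results show that this distinction can also decide whether a finite exact solution exists.

Two further ideas are borrowed. Viewing the filter as an iteration of projective maps goes back to Blackwell [1]. Using overlapping contractions to obtain properties that survive perturbation is familiar from the blenders of Bonatti and Díaz [2].

Section 2 reviews POMDPIPs. Section 3 defines selectors and the tracking problem. Section 4 gives the upper bound, Section 5 states the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2. POMDPIPs

We recall the framework of [8] in matrix notation. Beliefs are row vectors, and logarithms are natural.

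### 2.1. Definition

A POMDPIP has finite sets $S$, $A$ and $\Theta$ of states, actions and observations. It also has a reward function $R(s,a,s')$, a prior $p_0$ and a discount factor, which we take to satisfy $0<\gamma<1$.

A *model* is a pair $(T,O)$ of a transition function $T(s,a,s')$ and an observation function $O(s',a,o)$. In the interval case, the set $M$ of possible models is specified by an interval for each probability. All transition and observation probabilities in this paper are positive.

A *permissible second-order belief* is a probability measure $\nu$ on $M$. It determines the matrices

$$K^\nu_{a,o}(s,s')=\int T(s,a,s')\,O(s',a,o)\,d\nu(T,O).$$

For a first-order belief $b$ on $S$, define the observation probability, the updated belief and the expected reward by

$$P^\nu(o\mid b,a)=bK^\nu_{a,o}\mathbf 1,\qquad \tau^\nu(b,a,o)=\frac{bK^\nu_{a,o}}{bK^\nu_{a,o}\mathbf 1},$$

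$$\rho^\nu(b,a)=\int\sum_{s,s'}b(s)T(s,a,s')R(s,a,s')\,d\nu(T,O).$$

### 2.2. Quasi-optimal policies

For each action-observation history $h$, the agent adopts permissible second-order beliefs $\nu_h$ and $\nu_{h,a,o}$, for $a\in A$ and $o\in\Theta$. These need not coincide. Its first-order beliefs are

$$b_\emptyset=p_0,\qquad b_{h;\langle a,o\rangle}=\tau^{\nu_{h,a,o}}(b_h,a,o).$$

Let $V$ be the bounded solution of

$$V(h)=\max_{a\in A}\Big\{\rho^{\nu_h}(b_h,a)+\gamma\sum_{o\in\Theta}P^{\nu_h}(o\mid b_h,a)\,V(h;\langle a,o\rangle)\Big\}.\tag{1}$$

A policy is *quasi-optimal* if, for some choice of the second-order beliefs, it always takes a maximizing action in (1). If all the second-order beliefs are concentrated on the same model, this is ordinary optimality in that model.

## 3. Selectors and finite controllers

### 3.1. Definition

A *selector* consists of a finite set $Q$, an initial state, a transition map $\delta:Q\times A\times\Theta\to Q$, and permissible second-order beliefs $\nu_q$ and $\nu_{q,a,o}$. If reading $h$ leads to the state $q$, the selector sets $\nu_h=\nu_q$ and $\nu_{h,a,o}=\nu_{q,a,o}$. The value and the maximizing actions in (1) then depend only on $(q,b_h)$, and we write $V(q,b)$ for the value.

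A *finite controller* has finitely many nodes, an initial node, an action for each node, and a successor for each node and observation. It is *exact* for a selector if it takes a maximizing action in (1) after every history that it can generate.

We require nothing of the controller after other histories, and we allow ties to be broken in any way. We also allow infinitely many first-order beliefs to occur.

### 3.2. Plans

A *plan* is a map $\pi:\Theta^*\to A$. Its value $\alpha_{q,\pi}(b)$ is the expected discounted reward from $(q,b)$, calculated with the rewards, observation probabilities and updates used in (1). We call $\pi$ *optimal at* $(q,b)$ if $\alpha_{q,\pi}(b)=V(q,b)$.

The difference $V-\alpha_{q,\pi}$ is the expected discounted sum of the amounts by which the actions of $\pi$ fall short of the maximum in (1). Every finite observation sequence has positive weight. Hence a plan is optimal if and only if it always takes maximizing actions. In particular:

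> **(H)** If $\pi$ is optimal at $(q,b)$, then after any observation sequence the remainder of $\pi$ is optimal at the resulting selector state and belief.

We make two observations about ordinary POMDPs with positive probabilities.

First, randomization does not help a finite controller to be optimal. Given an optimal randomized controller, retain one positive-probability choice of the initial node, of each action and of each successor. The resulting deterministic controller still takes only maximizing actions.

Second, if $V$ is the maximum of finitely many linear functions $\alpha_i$, then a finite controller is optimal (cf. [7,9]). To see this, discard redundant functions and choose an interior belief $b_i$ near which $V=\alpha_i$. Let node $i$ take an optimal action at $b_i$. After observation $o$, let it move to a node whose function is maximal at the update of $b_i$. The linear function obtained by this one-step backup is at most $V$ and equals $V$ at $b_i$, so it equals $\alpha_i$. Thus the $\alpha_i$ solve the equations that determine the values of the nodes. It remains to start at a node whose function is maximal at $p_0$.

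### 3.3. The tracking problem

Write $\beta(x)=e^x/(1+e^x)$. Let $0<\sigma\le1$ and $\eta>0$ satisfy

$$L:=\log(\sigma/\eta)\ge4.$$

The problem $\mathcal P(\sigma,\eta)$ has $S=A=\Theta=\{+,-\}$, where we identify $\pm$ with $\pm1$. Its intervals are

$$T(s,a,-s)\in[\eta/2,\eta],\qquad O(s,a,s)\in[\beta(\sigma),\beta(2\sigma)]\qquad(s\in S,\ a\in A).\tag{2}$$

The remaining probabilities are the complements of these. Thus every probability has non-zero imprecision. A model may be asymmetric, and its parameters may depend on the action.

The rewards are any numbers satisfying

$$0\le R\le1,\qquad R(s,s,s)\ge R(s,-s,s)+\tfrac12\quad(s\in S).\tag{3}$$

For example, the reward may be 1 when the action equals the current state and 0 otherwise.

## 4. Algorithm for solving the tracking problem

For $t\in[\sigma,2\sigma]$, let $m_t$ be the model in which all switching probabilities equal $\eta$ and all sensor accuracies equal $\beta(t)$.

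The procedure FIND-A-SMALL-BELIEF-SET [8, Sections 4.1–4.2] tries to make each updated belief equal to a stored one. Its search includes all individual models in $M$. If the search fails, it stores the belief obtained from a default choice.

**Theorem 1.** *Let $0<\sigma\le1$ and $L\ge4$, and let $p_0$ be uniform. Then $\mathcal P(\sigma,\eta)$ has a selector with at most $4L/\sigma$ states, and an exact controller for it with at most $4L/\sigma$ nodes. With default model $m_{3\sigma/2}$, FIND-A-SMALL-BELIEF-SET stores at most $7L/\sigma$ beliefs.*

**Proof.** Represent a belief by its log-odds $x=\log(b(+)/b(-))$. Under $m_t$, observation $o$ changes $x$ to $\varphi(x)+ot$, where

$$\varphi(x)=\log\frac{(1-\eta)e^x+\eta}{\eta e^x+1-\eta}.$$

This function is odd and increasing. For $x\ge0$ it satisfies $\varphi(x)\le x-\log(1+\eta(e^x-1))$. At $x=L+2$ we have

$$\eta(e^x-1)\ge\sigma(e^2-1)\ge e^{2\sigma}-1,$$

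where the last step uses convexity and $\sigma\le1$. Hence $\varphi(L+2)\le L+2-2\sigma$, and all these updates preserve $I=[-L-2,L+2]$.

Take $Q=I\cap\sigma\mathbb Z$, with initial state 0. For each $(q,a,o)$, choose $t\in[\sigma,2\sigma]$ such that $\varphi(q)+ot\in\sigma\mathbb Z$. Let $\delta(q,a,o)$ be this point, and concentrate $\nu_{q,a,o}$ on $m_t$. Choose $\nu_q$ arbitrarily. The log-odds then always equal the selector state, so a maximizing action for each $q$ defines an exact controller. Its size is at most $2(L+2)/\sigma+1\le4L/\sigma$.

The procedure of [8] stores a new point $\varphi(x)+3o\sigma/2$ only if no stored point lies within $\sigma/2$ of it, since any such point is attainable by some $m_t$. The stored points therefore lie in $I$ and are more than $\sigma/2$ apart. Their number is at most $4(L+2)/\sigma+1\le7L/\sigma$. □

## 5. Theoretical analyses

### 5.1. A lower bound on the size of the selector

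One might hope to use a much smaller selector at the price of a larger controller. Our main theorem excludes this.

**Theorem 2.** *There is an absolute constant $c>0$, and for each $\gamma\in(0,1)$ a number $L_0(\gamma)$, with the following property. Let $0<\sigma\le1$ and $L\ge L_0(\gamma)$, let the rewards satisfy (3), and let $p_0$ be arbitrary. Then no selector for $\mathcal P(\sigma,\eta)$ with at most $cL/\sigma$ states has an exact finite controller. This remains true if the switching interval in (2) is enlarged to $(0,\eta]$.*

**Proof.** See Appendix A. □

Let $N^*$ be the least size of a selector that has an exact finite controller. For a uniform prior and $L\ge L_0(\gamma)$, Theorems 1 and 2 give

$$\frac c\sigma\log\frac\sigma\eta<N^*\le\frac4\sigma\log\frac\sigma\eta .$$

Thus, on this family, the history dependence used by the algorithm of [8] can be reduced by at most a constant factor.

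Theorem 2 allows multiple second-order beliefs at each history, and allows them to correlate $T$ with $O$. It therefore also covers selectors that use a single second-order belief at each history, which is the E-admissible case in [8].

### 5.2. Fixed models

Applying Theorem 2 to selectors with one state, and using Section 3.2, we obtain the following.

**Corollary 1.** *Let $\gamma\in(0,1)$, $0<\sigma\le1$ and $\log(\sigma/\eta)\ge\max\{L_0(\gamma),1/c\}$. Consider any ordinary POMDP with $S=A=\Theta=\{+,-\}$ whose switching probabilities lie in $(0,\eta]$, whose sensor accuracies lie in $[\beta(\sigma),\beta(2\sigma)]$, and whose rewards satisfy (3). It has no optimal finite controller, deterministic or randomized, from any prior. Its optimal value function is not the maximum of finitely many linear functions.*

These POMDPs form a set with non-empty interior in the space of all transition, observation and reward parameters. None of them has a finitely transient optimal policy, since such a policy has a piecewise linear value function [13]. Because $[0.84,0.86]\subset[\beta(1),\beta(2)]$, the corollary covers the example of Section 1 whenever the tiger moves rarely enough.

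Adding states to this example does not immediately give an open set, because a perturbation need not preserve the two-state structure. We use a different construction for larger state spaces. It does not rely on the Tits alternative.

**Theorem 3.** *For every $n\ge3$ and $\gamma\in(0,1)$, there is a POMDP with $n$ states, three actions, finitely many observations and positive probabilities that has the following property. No POMDP with the same discount factor and with $(T,O,R,p_0)$ sufficiently close to it has an optimal finite controller.*

**Proof.** See Appendix B. □

By Section 3.2, randomized controllers and piecewise linear optimal value functions are excluded here as well.

## 6. Conclusion

We have shown that the freedom to change parameter values with the history can be indispensable for solving a POMDPIP by a finite controller. For a slowly switching two-state problem, we determined the necessary amount of history dependence up to a constant factor.

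Three questions remain.

First, the constant $c$ depends on the constant in the uniform Tits alternative, and we give no numerical value for it. An elementary proof with useful constants would be of interest.

Second, the selector in Theorem 1 uses multiple second-order beliefs. With a single second-order belief at each history, the lower bound still holds, but we have not shown that it is attained.

Last, as in [8], the second-order beliefs are not updated by inference about the model. Our results do not cover an agent that holds a non-degenerate prior over fixed models and learns which one is true.

## Appendix A. Proof of Theorem 2

Lemmas 1–4 describe the updates and the optimal plans for an arbitrary selector. Lemma 5 is an expansion property of projective maps. Lemma 6 finds two suitable loops in a small selector. Lemma 7 describes the beliefs at which the optimal plan changes. We then count these beliefs in two ways.

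Throughout, switching probabilities may lie anywhere in $(0,\eta]$, and beliefs are represented by their log-odds. A positive $2\times2$ matrix $K$ acts on log-odds by

$$f_K(x)=\log\frac{e^xK(+,+)+K(-,+)}{e^xK(+,-)+K(-,-)}.$$

Note that $f_{KK'}=f_{K'}\circ f_K$.

**Lemma 1.** *Let $K$ be $K^\nu_{a,o}$ or its transpose, where $\nu$ is permissible. Then $\det K>0$, and $f_K$ is a strictly increasing strict contraction of $\mathbb R$. There is a constant $d_K$ such that*

$$|f_K(x)-x-d_K|\le9\eta e^{|x|}\quad\text{for all }x.\tag{A.1}$$

*Moreover,*

$$\sigma/2\le o\,(f_K(x)-x)\le3\sigma\quad\text{for }|x|\le L-4.\tag{A.2}$$

**Proof.** The off-diagonal entries of $K$ lie in $(0,\eta]$. The diagonal entries satisfy

$$(1-\eta)\beta(\sigma)\le K(o,o)\le\beta(2\sigma),\qquad(1-\eta)\beta(-2\sigma)\le K(-o,-o)\le\beta(-\sigma).$$

Since $\eta\le e^{-4}$, both are at least $1/9$, and so $\det K>0$. Differentiation gives

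$$0<f_K'(x)\le\frac{\det K}{K(+,+)K(-,-)+K(+,-)K(-,+)}<1.$$

Put $d_K=\log(K(+,+)/K(-,-))$. Then $\sigma-2\eta\le o\,d_K\le2\sigma+2\eta$, and

$$f_K(x)-x-d_K=\log\Big(1+e^{-x}\frac{K(-,+)}{K(+,+)}\Big)-\log\Big(1+e^{x}\frac{K(+,-)}{K(-,-)}\Big).$$

Both logarithms lie in $[0,9\eta e^{|x|}]$, which proves (A.1). For $|x|\le L-4$ we have $2\eta+9\eta e^{|x|}\le11e^{-4}\sigma<\sigma/2$, which proves (A.2). □

With multiple second-order beliefs, the value of a plan need not be linear in the belief. The next lemma replaces linearity.

**Lemma 2.** *For every selector state $q$ and plan $\pi$, the function $x\mapsto\alpha_{q,\pi}(x)$ is real analytic on $\mathbb R$.*

**Proof.** Choose $\omega\in(0,\pi/2)$ such that $C=1/\cos(\omega/2)$ satisfies $\gamma C<1$. Let the odds $z=e^x$ range over the complex sector $|\arg z|<\omega$.

An update sends $z$ to a quotient of two positive combinations of $z$ and 1. Both have arguments between 0 and $\arg z$, so the update preserves the sector. In the sector, the complex belief $(z,1)/(1+z)$ has $L_1$ norm $(1+|z|)/|1+z|\le C$. Consequently $|\rho^\nu|\le C$ and $\sum_o|P^\nu(o\mid\cdot,a)|\le C$.

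The contribution of time $t$ to $\alpha_{q,\pi}$ is therefore holomorphic in the sector and bounded by $\gamma^tC^{t+1}$. The sum over $t\ge0$ converges uniformly, so it is holomorphic. □

We now fix the constants that depend on $\gamma$. Let $\theta=(1-\gamma)/16$, choose an integer $k\ge1$ with $\gamma^k\le\theta$, and put

$$X=\log(1/\theta)+3k.$$

Choose $L_0(\gamma)$ so that every $L\ge L_0(\gamma)$ satisfies

$$L\ge32X+64,\qquad36Le^{-L/4}\le1.\tag{A.3}$$

We assume (A.3) from now on. In particular, $\eta\le\theta$, and (A.2) holds for $|x|\le3L/4$.

**Lemma 3.** *At every selector state, $+$ is the only maximizing action when $x\ge X$, and $-$ is the only maximizing action when $x\le-X$.*

**Proof.** Let $x\ge X$; the other case is symmetric. By monotonicity and (A.2), the log-odds stay at least $\log(1/\theta)$ for $k$ steps, whatever the actions and observations. During these steps the pair $(s,s')=(+,+)$ has probability at least $1-2\theta$. The expected reward of action $a$ is thus within $2\theta$ of $R(+,a,+)$.

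By (3), the value of the plan that always takes $+$ exceeds that of any plan beginning with $-$ by at least

$$\frac12-\frac{4\theta+\gamma^k}{1-\gamma}\ge\frac3{16}.\qquad\square$$

**Lemma 4.** *For every selector state $q$, no plan is optimal both at $(q,L/2)$ and at $(q,L/2+2X+4)$.*

**Proof.** Suppose that one is. Follow it from both points while giving it the observation $-$ repeatedly. The two runs use the same actions, selector states and update maps. Denote their log-odds by $x_j<x_j'$.

Let $t$ be the first time at which $x_t\le-X$. By (A.2), we have $t\le2L/\sigma$ and $x_t\ge-X-3$, and both runs stay in $[-3L/4,3L/4]$ up to time $t$. By (A.1), each step reduces $x_j'-x_j$ by at most $18\eta e^{3L/4}=18\sigma e^{-L/4}$. By (A.3), the total reduction is at most 1. Hence

$$x_t'\ge x_t+2X+3\ge X.$$

By (H), the same remaining plan is optimal at $x_t$ and at $x_t'$. This contradicts Lemma 3. □

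We next use the following theorem. It is the case $\mathrm{GL}_2(\mathbb R)$ of [4, Theorem 1.1]; see also [5].

**Uniform Tits alternative (Breuillard).** *There is an absolute integer $k_0$ with the following property. Let $\Sigma\subset\mathrm{GL}_2(\mathbb R)$ be finite, closed under inverses and contain the identity. If the group generated by $\Sigma$ has no solvable subgroup of finite index, then two products of at most $k_0$ elements of $\Sigma$ freely generate a non-abelian free group.*

Put $\kappa=1/(2k_0)$. The next lemma is an analogue for the projective line of [4, Corollary 1.6].

**Lemma 5.** *Let $G_1,G_2\in\mathrm{GL}_2(\mathbb R)$ generate a group with no solvable subgroup of finite index. Then every finite non-empty subset $E$ of the real projective line satisfies*

$$|E\cup G_1(E)\cup G_2(E)|\ge(1+\kappa)|E|.$$

**Proof.** Put $D(G)=|G(E)\setminus E|$. Then $D(G^{-1})=D(G)$ and $D(GG')\le D(G)+D(G')$. If the claim fails, $D(G_i)<\kappa|E|$ for $i=1,2$. The uniform Tits alternative then gives free generators $W_1,W_2$ of a free group $\Phi$ with $D(W_i)<|E|/2$.

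Consider the graph with one edge from $y$ to $W_i(y)$ for each point $y$ and each $i$, counting loops and parallel edges. More than $|E|$ of its edges have both ends in $E$.

Each component is a Schreier graph of $\Phi$, so its fundamental group is the stabilizer in $\Phi$ of one of its points. This stabilizer is conjugate to a group of triangular matrices, and hence is solvable. It is also free, so it is trivial or cyclic. Thus each component has at most one independent cycle. A finite subgraph therefore has no more edges than vertices, which is a contradiction. □

Choose an integer $r_0\ge4$ such that

$$(1+\kappa)^{r-1}>96r+1\quad\text{for all }r\ge r_0,\tag{A.4}$$

and put $c=1/(192r_0)$.

For the rest of this appendix, suppose that a selector with $N\le cL/\sigma$ states has an exact finite controller. Define

$$B=24N\sigma,\qquad r=\Big\lfloor\frac L{8B}\Big\rfloor,\qquad J_j=\Big[\frac L2-jB,\ \frac L2+jB\Big].$$

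Then $r\ge r_0$ and $rB\ge L/16\ge2X+4$. Also $J_{r+2}\subset[L/4,3L/4]$. Thus (A.2) holds on $J_{r+2}$, and the only maximizing action there is $+$.

**Lemma 6.** *The controller generates a history with some selector state $q$ and log-odds $x_*\in J_1$ for which the following holds. There are observation words $u,v$ that return the selector from $q$ to $q$ when all actions are $+$. Their matrix products $K_u,K_v$ and update maps $f_u,f_v$ have these properties.*

*(a) For $x\in J_{r+1}$, all intermediate log-odds along either word lie in $J_{r+2}$, and*

$$B/48\le f_u(x)-x\le B,\qquad B/48\le x-f_v(x)\le B.$$

*(b) The group generated by $K_u,K_v$ has no solvable subgroup of finite index.*

**Proof.** After one step the log-odds are finite. Each function $f_K(x)-x$ is decreasing. By (A.2), whatever the action, observation $+$ therefore raises any $x\le L/2$ by at least $\sigma/2$, to a value at most $L/2+3\sigma$. The corresponding statement holds for observation $-$ and $x\ge L/2$. Hence the controller generates a history whose log-odds are within $3\sigma$ of $L/2$.

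Consider the directed graph on selector states with edges $p\to\delta(p,+,o)$. From the current state we can reach a strongly connected component that no edge leaves. It contains a cycle all of whose observations are $+$. Let $q$ lie on this cycle, and give the controller the observations of a shortest path to $q$. The path has fewer than $N$ steps. The log-odds stay within $3N\sigma\le B$ of $L/2$, so the controller does take action $+$ throughout. This gives $x_*\in J_1$.

Let $u$ repeat the cycle until its length lies in $[N,2N)$. Let $v$ consist of $7N$ observations $-$, followed by a path of fewer than $N$ steps back to $q$. Both words have length less than $8N$, so by (A.2) no prefix moves the log-odds by more than $B$. The word $u$ raises them by at least $N\sigma/2=B/48$. The word $v$ lowers them by at least $7N\sigma/2-3N\sigma=B/48$. This proves (a).

The same estimates apply at $x=0$ and give $f_u(0)>0>f_v(0)$. Since the maps are contractions, their fixed points have opposite signs. Thus the positive left eigenvectors of $K_u$ and $K_v$ are not proportional.

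Lemma 1 also applies to transposes, and the estimates do not depend on the order of the factors. Hence the positive right eigenvectors of $K_u$ and $K_v$ are not proportional either.

Acting on row vectors, a positive invertible $2\times2$ matrix has two fixed points on the projective line. The attracting one is its positive left eigenvector. The repelling one is the line orthogonal to its positive right eigenvector, whose coordinates have opposite signs. The four fixed points of $K_u$ and $K_v$ are therefore distinct. By the ping-pong lemma, sufficiently high powers of the two matrices generate a non-abelian free group. This proves (b). □

By Lemma 6(a) and the intermediate value theorem, the inverses $g_u=f_u^{-1}$ and $g_v=f_v^{-1}$ are defined on $J_r$ and satisfy

$$y-B\le g_u(y)\le y-B/48,\qquad y+B/48\le g_v(y)\le y+B.\tag{A.5}$$

Call $x$ *regular* if a single plan is optimal at $(q,y)$ for all $y$ in a neighborhood of $x$. Let $F_j$ be the set of points of $J_j$ that are not regular.

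**Lemma 7.** *(a) If $y\in F_r$, then neither $g_u(y)$ nor $g_v(y)$ is regular. (b) $F_r$ is non-empty. (c) $F_1$ is finite.*

**Proof.** (a) Suppose that a plan is optimal throughout a neighborhood $U$ of $g_u(y)\in J_{r+1}$. By (H) and Lemmas 3 and 6(a), all its actions along $u$ are $+$. By (H) again, its remainder after $u$ is optimal at selector state $q$ throughout $f_u(U)$. This is a neighborhood of $y$, so $y$ is regular, a contradiction. The same argument applies to $v$.

(b) Otherwise, by Lemma 2, $V(q,\cdot)$ is analytic on an open interval containing $J_r$. It agrees with some $\alpha_{q,\pi}$ near $L/2$, and hence on all of $J_r$. Since $rB\ge2X+4$, this contradicts Lemma 4.

(c) Let $Z$ be the set of log-odds that the controller can generate together with selector state $q$. It contains $x_*$. If $x\in Z\cap J_{r+1}$, then $f_u(x)$ and $f_v(x)$ belong to $Z$, because the controller must take $+$ along both words.

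We claim that the closure of $Z$ contains $J_2$. Given $y_0\in J_2$, put $y_{i+1}=g_u(y_i)$ if $y_i\ge L/2$, and $y_{i+1}=g_v(y_i)$ otherwise. By (A.5), every $y_i$ lies in $J_2$. Apply to $x_*$ the $t$ maps that take $y_t$ back to $y_0$. Initially $|x_*-y_t|\le3B$, and the maps are contractions. The successive images of $x_*$ therefore stay in $J_5\subset J_{r+1}$, and hence in $Z$. The last image tends to $y_0$ as $t\to\infty$, which proves the claim.

The nodes of the controller define finitely many plans $\pi_1,\dots,\pi_\ell$. By exactness, every plan $\pi$ satisfies $\alpha_{q,\pi}\le\max_i\alpha_{q,\pi_i}$ on $Z$. By continuity, this also holds on $J_2$. Thus $V(q,\cdot)=\max_i\alpha_{q,\pi_i}$ on $J_2$.

By Lemma 2, any two of these functions are identical or agree at only finitely many points of $J_2$. Every point of $J_1$ outside these finitely many intersections is regular. □

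**Proof of Theorem 2.** Take a point of $F_r$ to the right of $J_1$, and apply $g_u$ until it enters $J_1$. By (A.5), this takes at most $48r$ steps, and the point cannot jump over $J_1$. By Lemma 7(a), it ends in $F_1$. For points to the left of $J_1$, use $g_v$. The starting point is determined by its side, the number of steps and the end point. Therefore

$$|F_r|\le(96r+1)|F_1|.\tag{A.6}$$

Together with Lemma 7(b) and (c), this shows that $F_1,\dots,F_r$ are all finite and non-empty.

For $1\le j<r$, Lemma 7(a) and (A.5) give

$$F_j\cup g_u(F_j)\cup g_v(F_j)\subset F_{j+1}.$$

Identify $x$ with the line through $(e^x,1)$. Then $g_u$ and $g_v$ are the projective actions of $K_u^{-1}$ and $K_v^{-1}$. Lemmas 5 and 6(b) yield $|F_{j+1}|\ge(1+\kappa)|F_j|$, and so

$$|F_r|\ge(1+\kappa)^{r-1}|F_1|.$$

This contradicts (A.4) and (A.6). □

## Appendix B. Proof of Theorem 3

We construct a model in which three actions are optimal at one belief. If a finite controller were optimal, two creases of the value function would meet there. Pulling these creases back through the Bayes updates gives pairs of distinct creases with arbitrarily close directions. A maximum of finitely many affine functions cannot have such pairs.

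**The nominal model.** Put $d=n-1\ge2$. Let $E$ be a $d\times n$ matrix whose rows are orthonormal and each sum to zero. For a small $\xi>0$, write beliefs as

$$b(y)=\tfrac1n\mathbf 1^{\top}+\xi yE,\qquad y\in\mathbb R^d.$$

In this appendix, $|\cdot|$ is the Euclidean norm on vectors. Put

$$\lambda=\frac{1-\gamma}{200n},\qquad\Lambda=\lambda\,\mathrm{diag}(1,\tfrac14,\dots,\tfrac14).$$

Let $\Theta\subset\mathbb R^d$ be a finite set with $\Theta=-\Theta$ such that every point of norm at most 3 is within $\lambda/100$ of $\Theta$. Let $A=\{1,2,3\}$ and

$$c_1=0,\qquad c_2=(1,1,0,\dots,0),\qquad c_3=(2,0,\dots,0).$$

Define the transition matrices, observation probabilities and rewards by

$$T_a=\tfrac1n\mathbf 1\mathbf 1^{\top}+E^{\top}\Lambda E,\qquad O(s',a,o)=\frac{1+n\xi\,(oE)(s')}{|\Theta|},\qquad R(s,a,s')=\frac{(c_aE)(s)}{\xi}.$$

The prior is $b(y_*)$, where $y_*=(-1,0,\dots,0)$. For small $\xi$, all the probabilities are positive and correctly normalized. The expected immediate reward of action $a$ is $c_a\cdot y$.

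Let $W=\{y:|y|\le2\}$. Let $U$ and $U'$ be the closed balls about $y_*$ of radii $1/4$ and $1/8$, respectively. We take $\xi$ small enough that $b(W)$ lies in the interior of the simplex. Write $f_o$ for the Bayes update under action 1, in the coordinate $y$. We say that a hyperplane with normal $(1,z)$, where $z\in\mathbb R^{d-1}$, has *slope* $z$.

**Lemma 8.** *Fix a sufficiently small $\xi$. Every POMDP sufficiently close to the nominal one has its prior in $b(U')$ and has the following properties.*

*(a) Action 1 is the only optimal action on $U$. All three actions are optimal at some $y_0$ with $|y_0|<1$.*

*(b) Each $f_o$ is $\frac12$-Lipschitz on $U$. Every $y\in W$ equals $f_o(y')$ for some $o$ and some $y'\in U'$ that is within $1/8$ of the coordinate of the prior.*

*(c) For $y\in U$, pulling back hyperplanes through $f_o(y)$ to hyperplanes through $y$ maps the slopes $\{|z|\le2\}$ into themselves, injectively and with Lipschitz constant at most $\frac12$.*

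*(d) The value of any plan that begins with action $a$ is an affine function of $y$ whose gradient is within $1/10$ of $c_a$.*

**Proof.** (a) Let $V_a$ be the best value obtainable with first action $a$. In the nominal model the actions do not affect the dynamics, so $V_a-V_1=c_a\cdot y$. For $a=2,3$ this is at most $-1/2$ on $U$. Discounted values depend continuously on the parameters, uniformly in the belief, which gives the first claim.

On the plane of the first two coordinates, the map $G=(V_2-V_1,V_3-V_1)$ is uniformly close to an invertible linear map $G_0$. Brouwer's theorem, applied to $y\mapsto y-G_0^{-1}G(y)$ on the disc of radius $1/2$, gives a zero $y_0$ of $G$.

(b) In the nominal model, $b(y)T_a=b(y\Lambda)$. Multiplying by the likelihood and normalizing gives

$$f_o(y)=y\Lambda+o+e_o(y),$$

where $e_o$ and its derivative tend to zero uniformly on $U$ as $\xi\to0$. By taking first $\xi$ and then the perturbation small, we can make both as small as we wish. This gives the Lipschitz bound. We may also assume that $|e_o|\le\lambda/100$ on $U$.

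Given $y\in W$, choose $o$ within $\lambda/100$ of $y-y_*\Lambda$. The map $y'\mapsto(y-o-e_o(y'))\Lambda^{-1}$ sends $U'$ into the ball of radius $2/25$ about $y_*$. It has a fixed point $y'$ there, and $f_o(y')=y$. It suffices to keep the coordinate of the prior within $1/25$ of $y_*$.

(c) The map $f_o$ is projective, and its derivative on $U$ is close to $\Lambda$ and hence invertible. It therefore pulls hyperplanes back to hyperplanes, transforming their normals by the adjoint of its derivative. For the derivative $\Lambda$, the induced map on slopes is $z\mapsto z/4$. The stated properties persist for all derivatives sufficiently close to $\Lambda$.

(d) The value of the plan is the expected immediate reward plus $\gamma\,b(y)T_aw$, where $w(s')$ is its expected continuation value given the next state $s'$. Near the nominal model we have $|w(s')|\le3/(\xi(1-\gamma))$. The operator norm of $ET_a$ is at most $2\lambda$, since its nominal value is $\lambda$. The gradient of the second term thus has norm at most

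$$\xi\,|ET_aw|\le\frac{6\lambda\sqrt n}{1-\gamma}\le\frac3{100}.$$

The gradient of the first term tends to $c_a$ as the perturbation vanishes. □

**Proof of Theorem 3.** Take a POMDP as in Lemma 8, and suppose that it has an optimal finite controller.

*Step 1: $V$ is piecewise affine on $W$.* Given $y\in W$, apply Lemma 8(b) repeatedly to obtain $t$ successive preimages in $U'$. Apply the corresponding updates, in reverse order, to the prior. Its distance from the last preimage is at most $1/8$, and each update at least halves the distance. The belief therefore lies in $U$ before each update, so the controller takes action 1. The final belief is within $2^{-t}$ of $y$.

Thus the closure of the set of beliefs generated by the controller contains $W$. As in Lemma 7(c), $V$ equals on $W$ the maximum of the finitely many affine functions given by the nodes.

*Step 2: two creases meet at $y_0$.* For $y$ in the interior of $W$, call a hyperplane through $y$ a *crease at $y$* if every neighborhood of $y$ contains a non-empty relatively open part of the hyperplane on which $V$ is not differentiable. By Step 1, every crease is a hyperplane on which two distinct node functions agree. Hence only finitely many hyperplanes occur as creases.

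The subdifferential $\Delta$ of $V$ at $y_0$ is a polytope. By Lemma 8(d), its vertices lie in the three balls of radius $1/10$ about $c_1,c_2,c_3$. By Lemma 8(a), each action begins a plan that is optimal at $y_0$. The gradient of such a plan belongs to $\Delta$, so $\Delta$ meets all three balls. Each $c_a$ is at distance at least 1 from the segment joining the other two. It follows that $\Delta$ has a vertex in each ball.

The edge graph of a polytope is connected, so two edges of $\Delta$ join different pairs of balls. For small $w$ we have

$$V(y_0+w)=V(y_0)+\max_{g\in\Delta}g\cdot w.$$

The normal cone of an edge has dimension $d-1$, so each edge gives a crease at $y_0$ orthogonal to it. Up to sign, the two edge vectors are within $1/5$ of two different vectors among

$$(1,1,0,\dots,0),\qquad(2,0,\dots,0),\qquad(1,-1,0,\dots,0).$$

The two creases therefore have distinct slopes, both of norm at most 2.

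*Step 3: creases pull back.* By Lemma 8(b), choose $y_{j+1}\in U'$ and $o_j$ with $f_{o_j}(y_{j+1})=y_j$ for all $j\ge0$. Near $y_{j+1}$, Lemma 8(a) gives

$$V(y)=\rho(y,1)+\gamma\sum_oP(o\mid y,1)\,V(f_o(y)).$$

Each summand is a supremum of affine functions of $y$, and so is convex. A sum of convex functions is differentiable at a point only if every summand is. Moreover, $P(o_j\mid y,1)$ is smooth and positive, and $f_{o_j}$ is a local diffeomorphism. Hence the pullback of a crease at $y_j$ is a crease at $y_{j+1}$.

By Lemma 8(c), for every $j$ there are two creases at $y_j$ whose slopes are distinct and at most $4\cdot2^{-j}$ apart. This is impossible, since only finitely many hyperplanes occur as creases. □
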